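\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\X}{\ten{X}}
\newcommand{\I}{\mat{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Range}{Range}

\title{Optimal error constants for the Tucker decomposition\\ from sampled fibers and slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subsampled randomized HOSVD of Iannacito, Portaro, Palitta, Arlandini and Brandoni builds the Tucker factors of an order-$d$ tensor from uniformly sampled fibers. Its error bound requires both the leading and the trailing right singular vectors of every unfolding to be incoherent, and its quasi-optimality constant at rank $r$ exceeds $\sqrt{5dr}$.

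We remove the assumption on the trailing vectors and determine the best constant attainable without it. For each $1\le t\le d-1$ we give a mode-parallel algorithm that reads $O(n^t)$ of the $n^d$ entries, core computation included, and has constant $(1+\eps)\sqrt{(d+t)/(t+1)}$. For $d\ge3$ the value $\sqrt{(d+t)/(t+1)}$ cannot be lowered by any algorithm that reads $o(n^{t+1})$ entries. In particular, a number of fibers independent of $n$ gives $(1+\eps)\sqrt{(d+1)/2}$, whereas non-adaptive sampling of $o(n^d)$ entries cannot go below the HOSVD constant $\sqrt d$. Under both of the original assumptions the constant becomes $1+\eps$. The algorithm ends with a search on a core whose size does not depend on $n$. We also prove a smaller bound, free of the trailing coherence, for the original algorithm.
\end{abstract}

\section{Introduction}

The Tucker format is a standard way of compressing multidimensional data. It approximates a tensor $\X\in\R^{n_1\times\cdots\times n_d}$ by
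\[
\widehat\X=\ten G\times_1\mat U_1\times_2\cdots\times_d\mat U_d,\qquad \ten G\in\R^{r_1\times\cdots\times r_d},\quad \mat U_k\in\R^{n_k\times r_k}.
\]
An algorithm has \emph{quasi-optimality constant} $C$ if its error is at most $C$ times the smallest error possible with these ranks. The truncated higher-order SVD (T-HOSVD) has constant $\sqrt d$ \cite{DDV}, and this value is sharp for it, for its sequential variant and for higher-order orthogonal iteration \cite{FG}. All these methods work on the full tensor.

Iannacito, Portaro, Palitta, Arlandini and Brandoni \cite{IPPAB} proposed to compute each factor from uniformly sampled fibers, so that the modes can be processed in parallel without forming any unfolding. Their main theorem, which builds on \cite{PP}, bounds the expected error of this method, called Sub-R-HOSVD. For ranks equal to $r$ its constant exceeds $\sqrt{5dr}$, however large the sample and the oversampling are. Moreover, the sample size depends on the coherence of the \emph{trailing} right singular vectors, that is, on the part of the data that is to be discarded. One arbitrarily small outlying fiber can therefore force the sample to contain all fibers.

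In this paper we assume incoherence of the leading singular vectors only. We first show that Sub-R-HOSVD itself then has constant $O(\sqrt{d(1+r/p)})$, where $p$ is the oversampling parameter (Theorem~\ref{thm:sub}). We then determine how well any algorithm can do. Let the mode sizes be $n$, with order, ranks, accuracy and coherence fixed. Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that, for $d\ge3$ and $1\le t\le d-1$, the constant
\begin{equation}\label{eq:stair}
\sqrt{\frac{d+t}{t+1}}
\end{equation}
is attained up to a factor $1+\eps$ with $O(n^t)$ entries and cannot be improved with $o(n^{t+1})$ entries. The case $t=1$ uses only fibers and already goes below the constant of the T-HOSVD. This requires adaptivity: with $o(n^d)$ entries chosen in advance, $\sqrt d$ cannot be improved. If the trailing vectors are incoherent too, as in \cite{IPPAB}, the constant drops to $1+\eps$ (Corollary~\ref{cor:both}). Optimality here refers to the constant and to the exponent of $n$. The factor hidden in $O(n^t)$ is exponential in $d$, as is the size of the core, and constants below $\sqrt d$ involve an exhaustive search whose cost is large but independent of $n$.

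Several ingredients are known. For matrices, the span of sampled columns is controlled by the leading singular vectors alone \cite{DMM,CD}, and a uniform sample can be refined adaptively \cite{CD,CY}. For tensors, Cai, Hamm, Huang and Needell \cite{CHHN} prove perturbation bounds for fiber-based CUR approximations. These need small noise and contain a factor $(9/4)^d$. Krishnamurthy and Singh \cite{KS} compare adaptive and passive sampling for exact tensor completion. Song, Woodruff and Zhong \cite{SWZ} obtain the constant $1+\eps$ by sketching the whole tensor and solving a small problem exhaustively. Enlarging the mode subspaces through contractions with the current bases is the idea behind tensor Krylov and Wedderburn methods \cite{GOS}. We estimate such contractions by leverage score sampling of Kronecker products \cite{MS,FFG}, and we bound the number of rounds by an energy increment argument in the manner of Frieze and Kannan \cite{FK}. To our knowledge, neither the upper nor the lower bound in \eqref{eq:stair} has appeared before.

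Section~\ref{sec:prelim} fixes the notation and collects the tools. Section~\ref{sec:tucker} recalls the result of \cite{IPPAB} and then presents the algorithm (section~\ref{sec:alg}), the error bounds (section~\ref{sec:err}) and the lower bounds (section~\ref{sec:low}). Section~\ref{sec:ht} records a consequence for the H-Tucker format, and section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Matrices are written $\mat A$ and tensors $\X$. We put $[d]=\{1,\dots,d\}$ and $n_{\ne k}=\prod_{l\ne k}n_l$. For tensors, $\bm r=(r_1,\dots,r_d)$ is the target rank, with $1\le r_k\le\min\{n_k,n_{\ne k}\}$, and $n=\max_kn_k$, $r=\max_kr_k$. All projectors are orthogonal. The coherence $\mu(\mat W)$ of a matrix with orthonormal columns is the largest squared norm of a row. We write $\E_{\mathfrak A}$ for the expectation conditional on an event $\mathfrak A$.

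\subsection{Tensor basics}
For $S\subseteq[d]$, the unfolding $\mat X^{(S)}$ has rows indexed by the modes in $S$ and columns indexed by the other modes. Its columns are the \emph{$S$-slices} of $\X$. Thus the columns of $\mat X^{(k)}=\mat X^{(\{k\})}$ are the mode-$k$ fibers, and an $\emptyset$-slice is a single entry. A tensor has rank at most $\bm r$ if $\operatorname{rank}\mat X^{(k)}\le r_k$ for all $k$. A mode product, defined by $(\X\times_k\mat A)^{(k)}=\mat A\mat X^{(k)}$, preserves this property. We abbreviate $\ten G\times_1\mat U_1\cdots\times_d\mat U_d$ to $(\mat U_1,\dots,\mat U_d)\ten G$. We fix a best approximation $\X^\star$ of rank at most $\bm r$ and put
\[
e_\star=\fn{\X-\X^\star}.
\]

A projector with subscript $k$ acts on mode $k$, so that $\mat P_k\X=\X\times_k\mat P_k$. Given $\mat P_1,\dots,\mat P_d$, the operators
\begin{equation}\label{eq:RS}
\mat R_S=\prod_{k\in S}(\I-\mat P_k)\prod_{k\notin S}\mat P_k,\qquad S\subseteq[d],
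\end{equation}
are projectors with mutually orthogonal ranges, and they sum to the identity. A mode-$k$ projector whose range lies in $\Range(\mat P_k)$, or in its orthogonal complement, commutes with every $\mat R_S$.

Any projector $\pi$ on the space of tensors satisfies $\fn{\X-\pi\ten Y}^2\le\fn{\X-\pi\X}^2+\fn{\X-\ten Y}^2$. By induction, for any projectors $\pi_1,\dots,\pi_m$,
\begin{equation}\label{eq:tele}
\fn{\X-\pi_1\cdots\pi_m\X}^2\le\sum_{i=1}^m\fn{\X-\pi_i\X}^2 .
\end{equation}

\subsection{Randomized range-finder}
We use two facts on standard Gaussian matrices $\mat\Omega$; see \cite[Section 10.1 and Appendix A]{HMT}. First, $\E\fn{\mat B\mat\Omega\mat C}^2=\fn{\mat B}^2\fn{\mat C}^2$. Second, if $\mat\Omega$ is $r\times(r+p)$ with $p\ge2$, then $\E(\mat\Omega\mat\Omega^T)^{-1}=\I/(p-1)$. The argument of \cite{HMT} gives the following statement.

\begin{lemma}\label{lem:range}
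Let $\mat Y=\mat F\mat A+\mat Y_2$, where $\mat A\in\R^{r\times s}$ and $\mat A\mat A^T\succeq c\I$ with $c>0$. Let $\mat\Omega\in\R^{s\times(r+p)}$ be Gaussian, $p\ge2$, and let $\mat P$ project onto a space containing $\Range(\mat Y\mat\Omega)$. Then
\[
\E\fn{(\I-\mat P)\mat F}^2\le\fn{\mat Y_2\mat A^\dagger}^2+\frac{r}{c(p-1)}\fn{\mat Y_2}^2 .
\]
\end{lemma}
\begin{proof}
Let $\mat Z$ be an orthonormal basis of $\Range(\mat A^T)$, so that $\mat A^\dagger=\mat Z(\mat A\mat Z)^{-1}$. The matrices $\mat\Omega_1=\mat Z^T\mat\Omega$ and $\mat\Omega_2=(\I-\mat Z\mat Z^T)\mat\Omega$ are independent, and
\[
\mat Y\mat\Omega\,\mat\Omega_1^\dagger(\mat A\mat Z)^{-1}=\mat F+\mat Y_2\mat A^\dagger+\mat Y_2\mat\Omega_2\mat\Omega_1^\dagger(\mat A\mat Z)^{-1}.
\]
The left side is annihilated by $\I-\mat P$. The last term has mean zero, and its expected squared norm is at most $\fn{\mat Y_2}^2\fn{(\mat A\mat Z)^{-1}}^2/(p-1)$. Finally, $\fn{(\mat A\mat Z)^{-1}}^2\le r/c$.
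\end{proof}

Let $\mat Q$ be the orthogonal factor of $\mat Y\mat\Omega$, and let $\mat U$ be $\mat Q$ times the $r$ dominant left singular vectors of $\mat Q^T\mat Y$. Then $\mat U\mat U^T\mat Y$ is the best rank-$r$ approximation of $\mat Y$ with columns in $\Range(\mat Q)$. Compare it with $\mat Q\mat Q^T\mat F\mat A$, where the rows of $\mat A$ are the $r$ dominant right singular vectors of $\mat Y$ and $\mat F=\mat Y\mat A^T$. Lemma~\ref{lem:range} then gives the familiar bound
\begin{equation}\label{eq:rsvd}
\E\fn{(\I-\mat U\mat U^T)\mat Y}^2\le\Bigl(1+\frac r{p-1}\Bigr)\min_{\operatorname{rank}\mat B\le r}\fn{\mat Y-\mat B}^2 .
\end{equation}

We also need the matrix Chernoff bound. Let $\mat G$ be a sum of positive semidefinite $q\times q$ matrices of spectral norm at most $B$, which are either independent \cite[Theorem 1.1]{Tropp12} or drawn uniformly without replacement from a finite family \cite[Theorem 2.2]{Tropp11}. If $\E\mat G=\I$, then
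\begin{equation}\label{eq:chernoff}
\Prob\{\lambda_{\min}(\mat G)\le1-\delta\}\le q\exp(-\delta^2/(2B)),\qquad 0\le\delta<1 .
\end{equation}

\section{The Tucker decomposition}\label{sec:tucker}

Fix a thin SVD of each $\mat X^{(k)}$. Let $\mat V_1^{(k)}$ contain the first $r_k$ right singular vectors, and let $\mat V_2^{(k)}$ and $\mat\Sigma_2^{(k)}$ contain the remaining right singular vectors and singular values. Put
\[
M_i^{(k)}=n_{\ne k}\,\mu(\mat V_i^{(k)}),\qquad i=1,2 .
\]
We have $\fn{\mat\Sigma_2^{(k)}}\le e_\star$. The T-HOSVD projects each mode onto its $r_k$ dominant left singular vectors, so by \eqref{eq:tele} its squared error is at most $\sum_k\fn{\mat\Sigma_2^{(k)}}^2\le d\,e_\star^2$. With randomized SVDs of the full unfoldings, $d$ becomes $d+\sum_kr_k/(p-1)$ in expectation \cite{MSK}.

Sub-R-HOSVD \cite[Section 3.1]{IPPAB} treats the modes independently. It forms $\mat Y_k=\mat X^{(k)}\mat E_k$, where $\mat E_k$ selects $s_k$ columns uniformly without replacement. It obtains $\mat U_k$ from $\mat Y_k$ as in \eqref{eq:rsvd}, and returns $\widehat\X=(\mat U_1\mat U_1^T,\dots,\mat U_d\mat U_d^T)\X$. For $\delta_k\in[0,1)$ and $\eta_k\ge0$ define the events
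\[
\mathfrak A_k=\Bigl\{\sigma_{r_k}^2\bigl(\mat E_k^T\mat V_1^{(k)}\bigr)\ge\frac{(1-\delta_k)s_k}{n_{\ne k}}\Bigr\},\qquad
\mathfrak B_k=\mathfrak A_k\cap\Bigl\{\sigma_1^2\bigl(\mat E_k^T\mat V_2^{(k)}\bigr)\le\frac{(1+\eta_k)s_k}{n_{\ne k}}\Bigr\},
\]
and let $\mathfrak A=\bigcap_k\mathfrak A_k$ and $\mathfrak B=\bigcap_k\mathfrak B_k$. For $p\ge4$, \cite[Theorem 3.4]{IPPAB} states that
\begin{equation}\label{eq:old}
\E_{\mathfrak B}\fn{\X-\widehat\X}\le\Bigl(d+\sum_{k=1}^d\frac{1+\eta_k}{1-\delta_k}\cdot\frac{3^{3/2}r_k(r_k+p)}{p+1}\Bigr)^{1/2}e_\star .
\end{equation}
To make $\mathfrak B$ likely, $s_k$ is taken there of order $M_1^{(k)}\log r_k+M_2^{(k)}\log(n_k-r_k)$. When $n_k\le n_{\ne k}$ we always have $M_2^{(k)}\ge n_k-r_k$. If one fiber lies outside the span of the others, then $M_1^{(k)}+M_2^{(k)}\ge n_{\ne k}$. By contrast, \eqref{eq:chernoff} gives
\[
\Prob(\mathfrak A_k)\ge1-r_k\exp\bigl(-\delta_k^2s_k/(2M_1^{(k)})\bigr),
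\]
which involves neither $M_2^{(k)}$ nor $n_k$.

\subsection{Subsampling with enrichment}\label{sec:alg}

Our algorithm starts as Sub-R-HOSVD does, but postpones the truncation. It keeps oversampled orthonormal bases $\mat Q_k$, with projectors $\mat P_k=\mat Q_k\mat Q_k^T$. These split $\X$ into the blocks $\mat R_S\X$ of \eqref{eq:RS}. The block $\mat R_S\X$ lies in known small subspaces in all modes outside $S$, so it can be estimated from a number of $S$-slices that does not depend on $n$. With $O(n^t)$ entries we can therefore inspect all blocks with $|S|\le t$ and add their dominant directions to the bases.

\paragraph{Estimating a block.} Let $S\ne[d]$ and $\theta>0$. Let $\mat K=\bigotimes_{k\notin S}\mat Q_k$ have $q$ columns and rows $\bm\kappa_j^T$. Draw
\begin{equation}\label{eq:w}
w=\lceil8q(\log(2q)+1/\theta)\rceil
\end{equation}
independent row indices with probabilities $\rho_j=\|\bm\kappa_j\|_2^2/q$. This is a product distribution, so $\mat K$ need not be formed. Let $\mat E$ have a column $\bm e_j/\sqrt{w\rho_j}$ for each drawn index $j$. Repeat the whole draw until $\mat K^T\mat E\mat E^T\mat K\succeq\I/2$, a test that does not involve $\X$. Then read the $w$ selected $S$-slices and compute
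\[
\mat C=\mat X^{(S)}\mat E\,(\mat K^T\mat E)^\dagger .
\]
The estimate $\widetilde\X_S$ is obtained by applying $\prod_{k\in S}(\I-\mat P_k)$ to the tensor with unfolding $\mat C\mat K^T$. It lies in $\Range(\mat R_S)$ and is stored in factored form. Each estimate uses fresh randomness.

\begin{algorithm}[t]
\caption{Subsampled Tucker approximation with enrichment}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{input:} entrywise access to $\X$, rank $\bm r$, sample sizes $s_k$, oversampling $p$, level $0\le t\le d-1$, accuracy $\eps\in(0,1]$
\Statex \textbf{output:} a tensor $\widehat\X$ of rank at most $\bm r$ in Tucker format
\State Set $L=\lceil16t/\eps\rceil$ and $\theta=(\eps/24)^2d^{-t-2}$
\For{$k=1,\dots,d$ in parallel}\label{line:first}
\State Collect $s_k$ distinct uniformly random mode-$k$ fibers in $\mat Y_k$
\State Draw a Gaussian matrix $\mat\Omega_k\in\R^{s_k\times(r_k+p)}$
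\State Let $\mat Q_k\in\R^{n_k\times\min\{n_k,r_k+p\}}$ be the orthogonal factor of $\mat Y_k\mat\Omega_k$
\EndFor\label{line:firstend}
\For{$\ell=1,\dots,L$}
\State Compute $\widetilde\X_S$ for all $S$ with $1\le|S|\le t$, and let $\widetilde{\ten H}$ be their sum
\For{$k=1,\dots,d$ in parallel}
\State Append to $\mat Q_k$ the $r_k$ dominant left singular vectors of $(\I-\mat P_k)\widetilde{\mat H}^{(k)}$\label{line:add}
\EndFor
\EndFor
\State Compute $\widetilde\X_\emptyset=(\mat Q_1,\dots,\mat Q_d)\ten G$
\State Find an approximation $\widehat{\ten G}$ of $\ten G$ of rank at most $\bm r$, optimal up to a factor $1+\eps/8$\label{line:core}
\State \Return $\widehat\X=(\mat Q_1,\dots,\mat Q_d)\widehat{\ten G}$
\end{algorithmic}
\end{algorithm}

\paragraph{Cost.} The method is Algorithm~\ref{alg}. In line~\ref{line:add}, vectors with zero singular value are omitted. The matrix in that line equals $\sum_{S\ni k}\widetilde{\mat X}_S^{(k)}$, and its summands have orthogonal row spaces. Its left singular vectors are therefore those of the factored summands placed side by side, and $\widetilde{\ten H}$ is never formed.

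The bases have at most $D=p+(L+1)r$ columns, and there are at most $d^t$ sets with $1\le|S|\le t$. Hence the number of entries read is at most
\begin{equation}\label{eq:count}
\sum_{k=1}^dn_ks_k+(Ld^tn^t+1)\bigl\lceil8D^d(\log(2D^d)+1/\theta)\bigr\rceil .
\end{equation}

\paragraph{The small problem.} Best Tucker approximation is NP-hard \cite{HL}, but $\ten G$ has sides at most $D$, and line~\ref{line:core} can be carried out by the following search. Let $\ten G^\star=\mat P_1^\star\cdots\mat P_d^\star\ten G$ be a best approximation, with error $e_G$. Let $\omega\in[e_G,\sqrt d\,e_G]$ be the error of the T-HOSVD of $\ten G$; if $\omega=0$ we are done. Put $\mat C_k=(\mat G^{(k)}\mat G^{(k)T})^{1/2}$ and $\nu=\eps\omega/(16d)$. For each $\mat\Delta$ in a $\nu$-net of the Frobenius ball of radius $\omega$, take the projector onto the $r_k$ dominant left singular vectors of $\mat C_k-\mat\Delta$ as a candidate for mode $k$. Return the best combination of candidates.

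Since $\fn{(\I-\mat P_k^\star)\mat C_k}\le e_G$, some $\mat C_k-\mat\Delta$ is within $\nu$ of $\mat P_k^\star\mat C_k$, which has rank at most $r_k$. The corresponding candidate $\mat P_k'$ satisfies $\fn{(\I-\mat P_k')\ten G^\star}\le\fn{(\I-\mat P_k')\mat P_k^\star\mat C_k}\le2\nu$. By \eqref{eq:tele}, the error of these candidates is at most $e_G+2\sqrt d\,\nu\le(1+\eps/8)e_G$. The nets can be chosen so that there are at most $(1+32d/\eps)^{dD^2}$ combinations. For $t\le1$ the total arithmetic cost is thus linear in $n$ when the other parameters are fixed.

\subsection{Error bounds}\label{sec:err}

We begin with uniform sampling in a single mode. Let $\mat X\in\R^{n\times m}$, let $\mat E$ select $s$ columns uniformly without replacement, and let $\mat W$ have $m$ rows and orthonormal columns. With $\mat N=\mat X(\I-\mat W\mat W^T)$, write
\begin{equation}\label{eq:split}
\mat Y=\sqrt{\tfrac ms}\,\mat X\mat E=\mat F\mat A+\mat Y_2,\qquad
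\mat F=\mat X\mat W,\quad\mat A=\sqrt{\tfrac ms}\,\mat W^T\mat E,\quad\mat Y_2=\sqrt{\tfrac ms}\,\mat N\mat E .
\end{equation}
The scaling does not change the computed subspaces. Note that $\E\fn{\mat Y_2}^2=\fn{\mat N}^2$, however the mass of $\mat N$ is spread over its columns. This already improves \eqref{eq:old} with no change to the algorithm.

\begin{theorem}\label{thm:sub}
Let $p\ge2$ and $\Prob(\mathfrak A)>0$. With $c_k=1/\Prob(\mathfrak A_k)$, the output of Sub-R-HOSVD satisfies
\[
\E_{\mathfrak A}\fn{\X-\widehat\X}^2\le\Bigl(d+\sum_{k=1}^d\frac{c_k}{1-\delta_k}\Bigl(2+\frac{r_k}{p-1}\Bigr)\Bigr)e_\star^2 .
\]
If $\Prob(\mathfrak B)>0$, the same bound holds for $\E_{\mathfrak B}$ with $c_k=1+\eta_k$.
\end{theorem}
\begin{proof}
Fix a mode, drop its index, and use \eqref{eq:split} with $\mat W=\mat V_1$. The factor $\mat U$ is a truncation for $\mat Y$ rather than for $\mat X$, so we apply \eqref{eq:rsvd} to $\mat Y$ and transfer the result. Fix $\mat E$ with $\mat A\mat A^T\succeq(1-\delta)\I$, and let $\mat Z$ be an orthonormal basis of $\Range(\mat A^T)$. Since $\mat F=(\mat Y-\mat Y_2\mat Z\mat Z^T)\mat A^\dagger$,
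\[
\sqrt{1-\delta}\,\fn{(\I-\mat U\mat U^T)\mat F}\le\fn{(\I-\mat U\mat U^T)\mat Y}+\fn{\mat Y_2\mat Z}.
\]
Take $\mat B=\mat Y\mat Z\mat Z^T$ in \eqref{eq:rsvd}, for which $\mat Y-\mat B=\mat Y_2(\I-\mat Z\mat Z^T)$. The Minkowski and Cauchy--Schwarz inequalities give
\begin{align*}
(1-\delta)\,\E\bigl[\fn{(\I-\mat U\mat U^T)\mat F}^2\bigm|\mat E\bigr]
&\le\Bigl(\sqrt{1+\tfrac r{p-1}}\,\fn{\mat Y_2(\I-\mat Z\mat Z^T)}+\fn{\mat Y_2\mat Z}\Bigr)^2\\
&\le\Bigl(2+\frac r{p-1}\Bigr)\fn{\mat Y_2}^2 .
\end{align*}
The modes are independent, so $\E_{\mathfrak A}\fn{\mat Y_2}^2\le\fn{\mat\Sigma_2}^2/\Prob(\mathfrak A_k)$. On $\mathfrak B$ we have $\fn{\mat Y_2}^2\le(1+\eta)\fn{\mat\Sigma_2}^2$. Moreover, $\fn{(\I-\mat U\mat U^T)\mat X}^2\le\fn{\mat\Sigma_2}^2+\fn{(\I-\mat U\mat U^T)\mat F}^2$. Therefore
\begin{equation}\label{eq:mode}
\E_{\mathfrak A}\fn{(\I-\mat U\mat U^T)\mat X}^2\le\Bigl(1+\frac c{1-\delta}\Bigl(2+\frac r{p-1}\Bigr)\Bigr)\fn{\mat\Sigma_2}^2,
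\end{equation}
and likewise for $\mathfrak B$. Sum over the modes using \eqref{eq:tele}.
\end{proof}

For $p\ge2$ we have $2+r/(p-1)\le3(r+p)/(p+1)$. So on the same event $\mathfrak B$, the $k$th summand of \eqref{eq:old} is reduced by a factor of at least $\sqrt3\,r_k$. For $r_k=p=5$ its coefficient falls from about $43$ to $3.25$.

We turn to Algorithm~\ref{alg}. The next lemma says that the untruncated basis loses very little. Its variance computation is that of \cite{DMM}.

\begin{lemma}\label{lem:unif}
In \eqref{eq:split}, suppose that $\mat W$ has at most $r$ columns, $m\mu(\mat W)\le M$ and $s\ge8M\log(2r)$. Let $\mat P$ be as in Lemma~\ref{lem:range}. The event $\mathfrak C=\{\mat A\mat A^T\succeq\I/2\}$ fails with probability at most $r\exp(-s/(8M))$, and
\[
\E_{\mathfrak C}\fn{(\I-\mat P)\mat X\mat W}^2\le\Bigl(\frac{8M}s+\frac{4r}{p-1}\Bigr)\fn{\mat X(\I-\mat W\mat W^T)}^2 .
\]
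\end{lemma}
\begin{proof}
The probability bound is \eqref{eq:chernoff}, and it gives $\Prob(\mathfrak C)\ge1/2$. Let $\bm n_j$ be the columns of $\mat N$ and $\bm w_j^T$ the rows of $\mat W$. Then $\mat Y_2\mat A^T$ is $m/s$ times the sum of $\bm n_j\bm w_j^T$ over the sampled indices. The sum over all indices is $\mat N\mat W=0$, so two distinct draws have nonpositive expected inner product. Hence
\[
\E\fn{\mat Y_2\mat A^T}^2\le\frac ms\sum_{j=1}^m\|\bm n_j\|_2^2\|\bm w_j\|_2^2\le\frac Ms\fn{\mat N}^2 .
\]
On $\mathfrak C$ we have $\fn{\mat Y_2\mat A^\dagger}\le2\fn{\mat Y_2\mat A^T}$. Apply Lemma~\ref{lem:range} with $c=1/2$; if $\mat W$ has fewer than $r$ columns, its bound only decreases. Conditioning on $\mathfrak C$ at most doubles the expectations of $\fn{\mat Y_2\mat A^T}^2$ and $\fn{\mat Y_2}^2$.
\end{proof}

If $s=m$, then $\mathfrak C$ is certain and $\mat Y_2\mat A^T=0$, so the term $8M/s$ disappears. Whenever a sample size required below exceeds $n_{\ne k}$, we may therefore take all fibers.

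The block estimates are conditioned weighted least-squares fits in the sense of \cite{CM,HNP}. We include the short analysis.

\begin{lemma}\label{lem:block}
Each draw in the construction of $\widetilde\X_S$ is accepted with probability at least $1/2$. Given the current bases,
\[
\E\fn{\widetilde\X_S-\mat R_S\X}^2\le\theta\,\fn{\X-\mat R_\emptyset\X}^2 .
\]
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:chernoff} with $B=q/w$. Put $\mat N=\mat X^{(S)}(\I-\mat K\mat K^T)$, so that $\fn{\mat N}\le\fn{\X-\mat R_\emptyset\X}$. For an accepted draw,
\[
\mat C-\mat X^{(S)}\mat K=\mat N\mat E\mat E^T\mat K\,(\mat K^T\mat E\mat E^T\mat K)^{-1}.
\]
Before conditioning, $\mat N\mat E\mat E^T\mat K$ is a sum of $w$ independent terms $\bm n_j\bm\kappa_j^T/(w\rho_j)$, each with mean $\mat N\mat K/w=0$. Its expected squared norm is thus at most $(q/w)\fn{\mat N}^2$. The inverse contributes a factor $4$ and the conditioning a factor $2$, and $8q/w\le\theta$ by \eqref{eq:w}. Multiplying by $\mat K^T$ and projecting the modes in $S$ does not increase the error.
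\end{proof}

The constant \eqref{eq:stair} comes from the following deterministic inequality. Given projectors $\mat P_1,\dots,\mat P_d$, let $e$ be the distance from $\X$ to the tensors of rank at most $\bm r$ in $\Range(\mat R_\emptyset)$. Put
\begin{equation}\label{eq:gain}
\ten H=\sum_{1\le|S|\le t}\mat R_S\X,\qquad g=\sum_{k=1}^d\max_{\mat J_k}\fn{\mat J_k\ten H}^2,
\end{equation}
where $\mat J_k$ runs over the mode-$k$ projectors of rank at most $r_k$ with $\mat J_k\mat P_k=0$. Thus $g$ measures what one more round of enrichment could find.

\begin{lemma}\label{lem:key}
Let $\mat\Pi_k$ be projectors of rank at most $r_k$ with $\Range(\mat\Pi_k)\subseteq\Range(\mat P_k)$, and let $\Psi=\sum_k\fn{(\I-\mat\Pi_k)\X}^2$. Then
\[
(t+1)\,e^2\le\Psi+t\,(e_\star^2+g).
\]
\end{lemma}
\begin{proof}
Let $a$ be the squared distance from $\mat R_\emptyset\X$ to the tensors of rank at most $\bm r$. It is attained in $\Range(\mat R_\emptyset)$, because $\mat R_\emptyset$ preserves the rank constraint. With $h_1=\fn{\ten H}^2$ and $h_2=\sum_{|S|>t}\fn{\mat R_S\X}^2$ we have $e^2=a+h_1+h_2$. We prove two bounds on these quantities.

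Since $\mat\Pi_k$ commutes with $\mat R_S$, we have $\Psi=\sum_S\sum_k\fn{(\I-\mat\Pi_k)\mat R_S\X}^2$. The term $S=\emptyset$, which we call $a'$, is at least $a$ by \eqref{eq:tele}. For $k\in S$ we have $\mat\Pi_k\mat R_S=0$, so the term of $S$ is at least $|S|\,\fn{\mat R_S\X}^2$. Therefore
\begin{equation}\label{eq:one}
a+h_1+(t+1)h_2\le a'+h_1+(t+1)h_2\le\Psi .
\end{equation}

Next, $e_\star^2=\sum_S\fn{\mat R_S\X-\mat R_S\X^\star}^2$, and the term $S=\emptyset$ is again at least $a$. Let $\mat J_k$ project onto the span of the mode-$k$ fibers of $(\I-\mat P_k)\X^\star$. This projector is admissible in \eqref{eq:gain}. For $k\in S$ it fixes $\mat R_S\X^\star$, whence
\[
\fn{\mat R_S\X-\mat R_S\X^\star}^2\ge\fn{(\I-\mat J_k)\mat R_S\X}^2\ge\fn{\mat R_S\X}^2-\sum_{l=1}^d\fn{\mat J_l\mat R_S\X}^2 .
\]
Sum over $1\le|S|\le t$. As $\mat J_l$ commutes with every $\mat R_S$, the subtracted terms add up to $\sum_l\fn{\mat J_l\ten H}^2\le g$. Therefore
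\begin{equation}\label{eq:two}
a+h_1\le e_\star^2+g .
\end{equation}
Adding $t$ times \eqref{eq:two} to \eqref{eq:one} proves the lemma.
\end{proof}

In words, a block that the algorithm does not inspect is counted at least $t+1$ times in $\Psi$. An inspected block with no dominant directions left cannot be approximated by $\X^\star$ either. We can now prove the main upper bound.

\begin{theorem}\label{thm:main}
Let $0\le t\le d-1$, $\eps\in(0,1]$ and $\varphi\in(0,1/2]$. Suppose that
\[
p\ge1+\frac{32r}\eps,\qquad s_k\ge8M_1^{(k)}\max\Bigl\{\frac8\eps,\ \log\frac{dr_k}\varphi\Bigr\}\quad(k=1,\dots,d).
\]
Then the event $\mathfrak A$ with all $\delta_k=1/2$ has probability at least $1-\varphi$, and the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Bigl(\E_{\mathfrak A}\fn{\X-\widehat\X}^2\Bigr)^{1/2}\le(1+\eps)\sqrt{\frac{d+t}{t+1}}\;\fn{\X-\X^\star}.
\end{equation}
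For $t=0$ this remains true if line~\ref{line:core} is replaced by the T-HOSVD of $\ten G$.
\end{theorem}
\begin{proof}
\emph{The initial bases.} The probability bound follows from Lemma~\ref{lem:unif} and a union bound. Let $\mat P_k^0$ be the projectors produced by lines~\ref{line:first}--\ref{line:firstend}, and let $\mat\Pi_k$ project onto $\Range(\mat P_k^0\mat X^{(k)}\mat V_1^{(k)})$. Comparing $\mat\Pi_k\mat X^{(k)}$ with $\mat P_k^0\mat X^{(k)}\mat V_1^{(k)}\mat V_1^{(k)T}$ gives
\[
\fn{(\I-\mat\Pi_k)\X}^2\le\fn{\mat\Sigma_2^{(k)}}^2+\fn{(\I-\mat P_k^0)\mat X^{(k)}\mat V_1^{(k)}}^2 .
\]
We have $8M_1^{(k)}/s_k+4r_k/(p-1)\le\eps/4$. Lemma~\ref{lem:unif} and the independence of the modes yield
\begin{equation}\label{eq:psi}
\E_{\mathfrak A}\Psi\le(1+\eps/4)\,d\,e_\star^2 .
\end{equation}
The bases only grow. Hence Lemma~\ref{lem:key} applies throughout the algorithm with the same $\mat\Pi_k$, the distance $e$ never increases, and $\fn{\X-\mat R_\emptyset\X}^2\le\Psi$ at all times by \eqref{eq:one}.

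\emph{The enrichment.} Let $t\ge1$, and let $\E'$ denote expectation given the initial bases. Consider one round, with $\mat P_k$, $\ten H$ and $g$ taken at its start. Put $\ten D=\widetilde{\ten H}-\ten H$ and $\xi_k=\fn{(\I-\mat P_k)\ten D}$. The tensor $\ten D$ is an orthogonal sum of at most $d^t$ blocks, all with $|S|\le t$. So Lemma~\ref{lem:block} gives
\[
\E'\sum_k\xi_k^2\le t\,\E'\fn{\ten D}^2\le t\,d^t\theta\,\Psi .
\]
Let $\widehat{\mat J}_k$ project onto the vectors appended in line~\ref{line:add}. It maximizes $\fn{\mat J_k\widetilde{\ten H}}$ among the projectors admissible in \eqref{eq:gain}. For each such $\mat J_k$,
\[
\fn{\mat J_k\ten H}\le\fn{\widehat{\mat J}_k\widetilde{\ten H}}+\xi_k\le\fn{\widehat{\mat J}_k\ten H}+2\xi_k\le\fn{\widehat{\mat J}_k\X}+2\xi_k ,
\]
where the last step uses that $\widehat{\mat J}_k$ commutes with every $\mat R_S$. Thus
\[
g\le2\sum_k\fn{\widehat{\mat J}_k\X}^2+8\sum_k\xi_k^2 .
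\]
For fixed $k$, the ranges of the $\widehat{\mat J}_k$ from different rounds are orthogonal to each other and to $\Range(\mat\Pi_k)$. The sum of $\fn{\widehat{\mat J}_k\X}^2$ over all modes and rounds is therefore at most $\Psi$. So the average $\bar g$ of $g$ over the $L$ rounds satisfies
\[
t\,\E'\bar g\le\Bigl(\frac{2t}L+8t^2d^t\theta\Bigr)\Psi\le\Bigl(\frac\eps8+\frac{\eps^2}{72}\Bigr)\Psi\le\frac\eps4\Psi .
\]
From now on $e$, $a$, $a'$ and $\mat R_\emptyset$ refer to the final bases. Averaging Lemma~\ref{lem:key} over the rounds gives $(t+1)e^2\le\Psi+t(e_\star^2+\bar g)$. With \eqref{eq:psi} we obtain
\begin{equation}\label{eq:e}
\E_{\mathfrak A}e^2\le(1+\eps/4)^2\,\frac{d+t}{t+1}\,e_\star^2 .
\end{equation}
For $t=0$ this follows directly from Lemma~\ref{lem:key} and \eqref{eq:psi}.

\emph{The core.} Put $\xi=\fn{\widetilde\X_\emptyset-\mat R_\emptyset\X}$. The best approximation error of $\widetilde\X_\emptyset$ is at most $\sqrt a+\xi$. Hence
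\[
\fn{\mat R_\emptyset\X-\widehat\X}\le\xi+(1+\eps/8)(\sqrt a+\xi)\le(1+\eps/8)\sqrt a+3\xi .
\]
Since $\widehat\X\in\Range(\mat R_\emptyset)$, it follows that $\fn{\X-\widehat\X}\le(1+\eps/8)e+3\xi$. Given the final bases, Lemma~\ref{lem:block} shows that $\E\xi^2\le\theta e^2\le(\eps/24)^2e^2$. By Minkowski's inequality,
\begin{equation}\label{eq:last}
\E\bigl[\fn{\X-\widehat\X}^2\bigm|\mat Q_1,\dots,\mat Q_d\bigr]\le(1+\eps/4)^2e^2 .
\end{equation}
Together with \eqref{eq:e} and $(1+\eps/4)^2\le1+\eps$, this proves \eqref{eq:main}.

If the T-HOSVD is used instead, then $\fn{\widetilde\X_\emptyset-\widehat\X}^2\le\sum_k\fn{(\I-\mat\Pi_k)\widetilde\X_\emptyset}^2\le(\sqrt{a'}+\sqrt d\,\xi)^2$. By \eqref{eq:one} we get $\fn{\X-\widehat\X}\le\sqrt\Psi+(1+\sqrt d)\xi$. Here $\E'\xi^2\le\theta\Psi$ and $(1+\sqrt d)\sqrt\theta\le\eps/12$, so \eqref{eq:psi} gives the claim for $t=0$.
\end{proof}

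With the smallest admissible $p$ we have $D=O((t+1)r/\eps)$. For fixed $d$, $r$, $\eps$, $\varphi$ and bounded $M_1^{(k)}$, the count \eqref{eq:count} is $O(n)$ for $t=0$ and $O(n^t)$ for $t\ge1$. No spectral gap or smallness of $e_\star$ is needed. For $t=0$, standard factorizations alone recover the T-HOSVD constant up to $1+\eps$, without a pass over the tensor.

If the sample size may depend on both coherences, as in \cite{IPPAB}, the dependence of the constant on $d$ disappears.

\begin{corollary}\label{cor:both}
Let $\eps\in(0,1]$, $\varphi\in(0,1/2]$, and suppose that
\[
p\ge1+\frac{128\,dr}{\eps^2},\qquad s_k\ge8\bigl(M_1^{(k)}+M_2^{(k)}\bigr)\max\Bigl\{\frac{32d}{\eps^2},\ \log\frac{dr_k}\varphi\Bigr\}.
\]
There is an event $\mathfrak C$ of probability at least $1-\varphi$ such that Algorithm~\ref{alg} with $t=0$ satisfies $\E_{\mathfrak C}\fn{\X-\widehat\X}^2\le(1+\eps)^2e_\star^2$.
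\end{corollary}
\begin{proof}
Fix $k$, write $\mat X$ and $\mat X^\star$ for the mode-$k$ unfoldings, and let $\mat V=[\mat V_1^{(k)},\mat V_2^{(k)}]$. Let $\mat W_\star$ be an orthonormal basis of the row space of $\mat X^\star$. The unique closest matrix to $\mat X$ with rows in that space is $\mat X\mat W_\star\mat W_\star^T=\mat X(\mat X^\star)^\dagger\mat X^\star$. It is the unfolding of a mode product of $\X^\star$, which has rank at most $\bm r$. Optimality of $\X^\star$ thus gives $\mat X^\star=\mat X\mat W_\star\mat W_\star^T$.

Let $\mat W$ be an orthonormal basis of $\Range(\mat V\mat V^T\mat W_\star)$. It has at most $r_k$ columns, and $n_{\ne k}\mu(\mat W)\le n_{\ne k}\mu(\mat V)\le M_1^{(k)}+M_2^{(k)}$. Moreover, $\mat X\mat W_\star=\mat X\mat W(\mat W^T\mat W_\star)$ with $\|\mat W^T\mat W_\star\|_2\le1$. This implies $\fn{\mat X\mat W}\ge\fn{\mat X\mat W_\star}$, and
\[
\fn{\mat X(\I-\mat W\mat W^T)}\le e_\star,\qquad\fn{(\I-\mat P_k)\X^\star}\le\fn{(\I-\mat P_k)\mat X\mat W}.
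\]
Apply Lemma~\ref{lem:unif} to $\mat W$ in each mode, and let $\mathfrak C$ be the intersection of the events. The factor in that lemma is at most $\eps^2/(16d)$. By \eqref{eq:tele}, $\E_{\mathfrak C}\fn{\X^\star-\mat R_\emptyset\X^\star}^2\le(\eps/4)^2e_\star^2$. Since $e\le e_\star+\fn{\X^\star-\mat R_\emptyset\X^\star}$, we get $\E_{\mathfrak C}e^2\le(1+\eps/4)^2e_\star^2$. Now use \eqref{eq:last}.
\end{proof}

\subsection{Lower bounds}\label{sec:low}

We now show that the constant in Theorem~\ref{thm:main} is optimal. The competing algorithm has unlimited computing time and only has to return the factors. The best core for those factors is supplied for free.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $0\le t\le d-1$ and $\eps\in(0,1]$. There are $r$ and $M$, depending only on $d$, $t$ and $\eps$, with the following property for the target rank $(r,\dots,r)$. Consider a randomized algorithm that reads at most $N(n)$ entries of a tensor in $\R^{n\times\cdots\times n}$ and returns $\mat U_1,\dots,\mat U_d\in\R^{n\times r}$. Assume that either
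\begin{itemize}
\item[(a)] $N(n)=o(n^{t+1})$, or
\item[(b)] $t=0$, $N(n)=o(n^d)$, and the positions read do not depend on the input.
\end{itemize}
Then for every large $n$ there is a tensor $\X$ with $\sigma_r(\mat X^{(k)})>\sigma_{r+1}(\mat X^{(k)})>0$ and $M_1^{(k)}\le M$ for all $k$, on which, with probability $1-o(1)$,
\[
\min_{\ten G}\fn{\X-(\mat U_1,\dots,\mat U_d)\ten G}^2\ge\Bigl(\frac{d+t}{t+1}-\eps\Bigr)e_\star^2 .
\]
\end{theorem}

The construction makes \eqref{eq:one} and \eqref{eq:two} nearly tight. A visible part of the tensor occupies leading singular directions but cannot be compressed. A hidden part could be represented exactly, but finding any of its terms requires guessing $t+1$ indices at once. For $t=0$ the hidden terms follow the pattern used against the HOSVD in \cite{FG}.

\begin{proof}
\emph{The tensors.} Put $u=t+1$, and choose a multiple $j$ of $u$ with $j\ge2(d+2)/\eps$. Let $r=3j$. We use an alphabet of $c=4j+j^{d-1}$ letters:
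\[
\text{flat letters }\ \mathsf f_i,\ \mathsf y_i,\ \mathsf g_{\bm i},\qquad\text{spike letters }\ \mathsf w_i,\ \mathsf z_i\qquad(i\in[j],\ \bm i\in[j]^{d-1}).
\]
Assign to the letters disjoint blocks of $b=\lfloor n/c\rfloor\ge2$ indices in $[n]$. For each mode $k$ and letter $\alpha$, define a unit vector $\bm v_{k,\alpha}$ supported on the block of $\alpha$. For a flat letter its entries on the block equal $b^{-1/2}$. For a spike letter it is a uniformly random coordinate vector of the block, independently for all pairs $(k,\alpha)$.

A word $\omega$ of length $d$ defines the unit tensor $\ten V_\omega=\bigotimes_k\bm v_{k,\omega_k}$. Put
\[
\Lambda=b^{d/2},\qquad\beta=1+\frac1j,\qquad\gamma^2=\frac\beta{(d-1)j^{d-2}}<1 .
\]
Let $\X=\sum_\omega x_\omega\ten V_\omega$, summed over the following four families. Positions are taken modulo $d$, and subscripts of $\mathsf f$ modulo $j$.
\begin{itemize}
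\item[(F)] For $i\in[j]$: the letter $\mathsf f_i$ in every position, with $x_\omega=\Lambda^2$.
\item[(W)] For $k\in[d]$ and $i\in[j]$: $\mathsf w_i$ in position $k$, $\mathsf f_{i+1}$ in position $k+1$ and $\mathsf f_i$ elsewhere, with $x_\omega=\Lambda$.
\item[(N)] For $k\in[d]$ and $\bm i\in[j]^{d-1}$: $\mathsf g_{\bm i}$ in position $k$ and $\mathsf y_{i_1},\dots,\mathsf y_{i_{d-1}}$ in the other positions, with $x_\omega=\gamma$.
\item[(Z)] For $k\in[d]$ and $0\le l<j/u$: $\mathsf z_{lu+1},\dots,\mathsf z_{lu+u}$ in positions $k+1,\dots,k+u$ and $\mathsf w_{l+1}$ elsewhere, with $x_\omega=1$.
\end{itemize}
Each letter $\mathsf z_i$ occurs in each position in exactly one word.

Any two of these words differ in at least two positions. Within (F), (W) and (N) this is immediate, and (N) shares no letter with the other families. A word in (W) contains a letter $\mathsf w$ and two different letters $\mathsf f$, which separates it from (F) and from (Z). The families (F) and (Z) share no letter. Two words in (Z) differ wherever either has a letter $\mathsf z$. This gives two positions unless $u=1$ and the words have the same $k$, in which case they differ everywhere.

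\emph{Singular values and coherence.} Fix $k$. By the last paragraph, the vectors $\bigotimes_{l\ne k}\bm v_{l,\omega_l}$ of distinct words have disjoint supports. So $\mat X^{(k)}$ has left singular vectors $\bm v_{k,\alpha}$, squared singular values $\lambda_\alpha=\sum_{\omega_k=\alpha}x_\omega^2$, and disjointly supported right singular vectors
\begin{equation}\label{eq:right}
\lambda_\alpha^{-1/2}\sum_{\omega_k=\alpha}x_\omega\bigotimes_{l\ne k}\bm v_{l,\omega_l}.
\end{equation}
Counting words gives
\[
\lambda_{\mathsf f_i}\ge\Lambda^4,\qquad\lambda_{\mathsf w_i}\ge\Lambda^2,\qquad\lambda_{\mathsf y_i}=(d-1)j^{d-2}\gamma^2=\beta,\qquad\lambda_{\mathsf z_i}=1,\qquad\lambda_{\mathsf g_{\bm i}}=\gamma^2 .
\]
The $r$ leading directions belong to the letters $\mathsf f$, $\mathsf w$, $\mathsf y$, and $\sigma_r^2=\beta>1=\sigma_{r+1}^2$. For these letters, each summand of \eqref{eq:right} either has only flat factors or has $x_\omega\lambda_\alpha^{-1/2}\le1/\Lambda$. In both cases its entries are at most $b^{-(d-1)/2}$. Therefore
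\[
M_1^{(k)}\le(n/b)^{d-1}\le(2c)^{d-1}=:M .
\]

\emph{Approximation errors.} Let $\ten N$ and $\ten Z$ be the sums over (N) and (Z), and let $\X_0=\X-\ten Z$. The tensor $\X-\ten N$ uses only the $3j$ letters $\mathsf f$, $\mathsf w$, $\mathsf z$. Hence
\begin{equation}\label{eq:norms}
e_\star^2\le\fn{\ten N}^2=dj^{d-1}\gamma^2=\frac{\beta dj}{d-1},\qquad\fn{\ten Z}^2=\frac{dj}u=\frac{d-1}{\beta u}\fn{\ten N}^2 .
\end{equation}
For each $k$, consider the subtensor of $\X_0$ indexed by the $\mathsf g$-blocks in mode $k$ and the $\mathsf y$-blocks in the other modes. Its mode-$k$ unfolding has $j^{d-1}$ singular values equal to $\gamma$. These $d$ subtensors are disjoint. By the Eckart--Young theorem, every $\ten Y$ of rank at most $(r,\dots,r)$ satisfies
\begin{equation}\label{eq:visible}
\fn{\X_0-\ten Y}^2\ge d(j^{d-1}-3j)\gamma^2\ge(1-3/j)\fn{\ten N}^2 .
\end{equation}

\emph{The hidden part is not found.} Run the algorithm on $\X_0$ and on $\X$ with the same internal randomness. The runs coincide unless the first reads an entry in the support of $\ten Z$. The first run is independent of the $\mathsf z$-spikes, so each entry it reads lies in the support of a given term of $\ten Z$ with probability at most $b^{-u}$. In case (b) the positions are independent of all spikes, and this probability is at most $b^{-d}$. There are at most $dj$ terms. In both cases the runs therefore coincide with probability $1-o(1)$.

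Let $\Gamma$ project onto the space of tensors $(\mat U_1,\dots,\mat U_d)\ten G$, with the factors returned on $\X_0$. This space has dimension at most $r^d$. Condition on the $\mathsf w$-spikes and the internal randomness, which fixes $\X_0$ and $\Gamma$. As one $\mathsf z$-spike of a word in (Z) moves through its block, $\ten V_\omega$ runs through $b$ orthonormal tensors. By the Bessel and Cauchy--Schwarz inequalities, every fixed $\ten Y$ satisfies
\[
\E\langle\ten Y,\ten Z\rangle^2\le(dj)^2\fn{\ten Y}^2/b .
\]
Apply this to $(\I-\Gamma)\X_0$, whose norm we call $x$, and to an orthonormal basis of $\Range(\Gamma)$. By Markov's inequality, with probability $1-O(b^{-1/2})$,
\[
|\langle(\I-\Gamma)\X_0,\ten Z\rangle|\le b^{-1/4}x,\qquad\fn{\Gamma\ten Z}^2\le b^{-1/2}.
\]
On this event, using $2x\le x^2+1$ and then \eqref{eq:norms} and \eqref{eq:visible},
\begin{align*}
\fn{(\I-\Gamma)\X}^2&=x^2+2\langle(\I-\Gamma)\X_0,\ten Z\rangle+\fn{\ten Z}^2-\fn{\Gamma\ten Z}^2\\
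&\ge(1-b^{-1/4})x^2+\fn{\ten Z}^2-2b^{-1/4}
\ge\Bigl(1-\frac3j+\frac{d-1}{\beta u}-o(1)\Bigr)\fn{\ten N}^2 .
\end{align*}
The last factor is at least $1+(d-1)/u-(d+2)/j-o(1)$, which exceeds $(d+t)/(t+1)-\eps$ for large $n$. The claimed inequality thus holds with probability $1-o(1)$ over the spikes and the algorithm together. By averaging, it holds with this probability for some fixed choice of the spikes.
\end{proof}

Since the probability tends to one, the lower bound survives conditioning on any event of probability at least $1/2$, so it is directly comparable with \eqref{eq:main}. Case (b) covers Sub-R-HOSVD with $s_k=o(n^{d-1})$. For that method the order $\sqrt d$ given by Theorem~\ref{thm:sub} when $p>r$ is thus the right one. Case (a) with $t=d-1$ shows that $M_2^{(k)}$ cannot be dropped from Corollary~\ref{cor:both}: a constant below $\sqrt{2-1/d}$ would then be impossible with $o(n^d)$ entries.

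\section{The H-Tucker decomposition}\label{sec:ht}

The method Sub-R-RtL-HT of \cite[Section 4.1]{IPPAB} works on a binary dimension tree. At each of the $2d-2$ nodes $S$ other than the root, it computes a basis $\mat U_S$ with $r_S$ columns from $\mat X^{(S)}$, independently and exactly as Sub-R-HOSVD does. Its error analysis was left open there. Related randomized methods without subsampling are analysed in \cite{LMVV}. Grasedyck's projection argument \cite{Gra} and \eqref{eq:mode} give the following bound. We define $\mathfrak A_S$ as we defined $\mathfrak A_k$, with a parameter $\delta_S$, and let $\mathfrak A$ be the intersection of these events.

\begin{corollary}
Let $p\ge2$ and $\Prob(\mathfrak A)>0$, and let $e_{\mathrm H}$ be the best approximation error at hierarchical rank $(r_S)_S$. The output of Sub-R-RtL-HT satisfies
\[
\E_{\mathfrak A}\fn{\X-\widehat\X}^2\le\Bigl(2d-2+\sum_S\frac{2+r_S/(p-1)}{(1-\delta_S)\Prob(\mathfrak A_S)}\Bigr)e_{\mathrm H}^2 .
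\]
\end{corollary}
\begin{proof}
At a node $S$ with children $S'$ and $S''$, the transfer matrix is $(\mat U_{S'}\otimes\mat U_{S''})^T\mat U_S$, with $\operatorname{vec}(\X)$ in place of $\mat U_S$ at the root. Expanding the representation shows that $\widehat\X$ is obtained by applying all projectors $\mat U_S\mat U_S^T$ to $\X$, parents before children. Use \eqref{eq:tele}, then \eqref{eq:mode} for each $\mat X^{(S)}$, and finally $\fn{\mat\Sigma_2^{(S)}}\le e_{\mathrm H}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Uniform fiber sampling gives quasi-optimal Tucker approximations with no assumption on the trailing singular vectors. What that assumption controls is the best attainable constant. With it, the constant is $1+\eps$. Without it, and for $d\ge3$, the constant is $\sqrt{(d+t)/(t+1)}$ for every budget between a large multiple of $n^t$ and $o(n^{t+1})$ entries, $1\le t\le d-1$.

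Our results are theoretical, and we have not optimized the dependence of \eqref{eq:count} on $d$ and $\eps$. It would be useful to know whether $D^d$ can be replaced by a quantity nearly linear in the core size $r_1\cdots r_d$. The corresponding trade-off for hierarchical formats also remains to be determined.

\begin{thebibliography}{99}\small
\bibitem{CHHN} H.~Cai, K.~Hamm, L.~Huang and D.~Needell, \emph{Mode-wise tensor decompositions: multi-dimensional generalizations of CUR decompositions}, J. Mach. Learn. Res. 22 (2021); arXiv:2103.11037.
\bibitem{CD} J.~Chiu and L.~Demanet, \emph{Sublinear randomized algorithms for skeleton decompositions}, SIAM J. Matrix Anal. Appl. 34 (2013).
\bibitem{CM} A.~Cohen and G.~Migliorati, \emph{Optimal weighted least-squares methods}, SMAI J. Comput. Math. 3 (2017).
\bibitem{CY} A.~Cortinovis and L.~Ying, \emph{A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations}, arXiv:2402.13975.
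\bibitem{DDV} L.~De Lathauwer, B.~De Moor and J.~Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. 21 (2000).
\bibitem{DMM} P.~Drineas, M.~W.~Mahoney and S.~Muthukrishnan, \emph{Relative-error CUR matrix decompositions}, SIAM J. Matrix Anal. Appl. 30 (2008).
\bibitem{FFG} M.~Fahrbach, T.~Fu and M.~Ghadiri, \emph{Subquadratic Kronecker regression with applications to tensor decomposition}, arXiv:2209.04876.
\bibitem{FG} M.~Fahrbach and M.~Ghadiri, \emph{A tight lower bound for the approximation guarantee of higher-order singular value decomposition}, arXiv:2508.06693.
\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica 19 (1999).
\bibitem{GOS} S.~A.~Goreinov, I.~V.~Oseledets and D.~V.~Savostyanov, \emph{Wedderburn rank reduction and Krylov subspace method for tensor approximation. Part 1: Tucker case}, arXiv:1004.1986.
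\bibitem{Gra} L.~Grasedyck, \emph{Hierarchical singular value decomposition of tensors}, SIAM J. Matrix Anal. Appl. 31 (2010).
\bibitem{HNP} C.~Haberstich, A.~Nouy and G.~Perrin, \emph{Boosted optimal weighted least-squares}, Math. Comp. 91 (2022).
\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev. 53 (2011).
\bibitem{HL} C.~J.~Hillar and L.-H.~Lim, \emph{Most tensor problems are NP-hard}, J. ACM 60 (2013).
\bibitem{IPPAB} M.~Iannacito, S.~Portaro, D.~Palitta, C.~Arlandini and D.~Brandoni, \emph{A practical mode-parallel implementation of the (H-)Tucker decomposition via randomization}, arXiv:2603.21379.
\bibitem{KS} A.~Krishnamurthy and A.~Singh, \emph{Low-rank matrix and tensor completion via adaptive sampling}, arXiv:1304.4672.
\bibitem{LMVV} B.~Leys, K.~Meerbergen, N.~Vannieuwenhoven and M.~Vivet, \emph{An efficient randomized hierarchical Tucker decomposition}, arXiv:2610.41554.
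\bibitem{MS} L.~Ma and E.~Solomonik, \emph{Fast and accurate randomized algorithms for low-rank tensor decompositions}, arXiv:2104.01101.
\bibitem{MSK} R.~Minster, A.~K.~Saibaba and M.~E.~Kilmer, \emph{Randomized algorithms for low-rank tensor decompositions in the Tucker format}, SIAM J. Math. Data Sci. 2 (2020).
\bibitem{PP} D.~Palitta and S.~Portaro, \emph{Row-aware randomized SVD with applications}, arXiv:2408.04503.
\bibitem{SWZ} Z.~Song, D.~P.~Woodruff and P.~Zhong, \emph{Relative error tensor low rank approximation}, arXiv:1704.08246.
\bibitem{Tropp11} J.~A.~Tropp, \emph{Improved analysis of the subsampled randomized Hadamard transform}, Adv. Adapt. Data Anal. 3 (2011).
\bibitem{Tropp12} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\end{thebibliography}

\end{document}
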